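# Hom-Probe: Floor-Free Optimization over Non-convex Ball-Homeomorphic Sets with Optimal Membership Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hom-PGD⁺ (Liu, Liang & Chen, 2026) minimizes a smooth function over a non-convex set using objective gradients, feasibility tests and a learned map from the unit ball. It guarantees a KKT residual of $\epsilon+O(\sqrt{\epsilon_{\rm inn}})$ after $O(\epsilon^{-2})$ iterations, where $\epsilon_{\rm inn}$ is the learning error. We propose **Hom-Probe**, which uses the same oracles and $O(\epsilon^{-2})$ gradients and returns a feasible $\epsilon$-KKT point with *no error floor*. It also handles sets with corners. We then determine, in high dimension, how many feasibility tests are necessary. The answer depends on a tilt $\theta$ of the boundary normals, which is $O(\epsilon_{\rm inn})$ under the earlier assumptions. For $\epsilon\gtrsim\theta$, Hom-PGD⁺ already suffices, so its floor is linear in $\epsilon_{\rm inn}$. For $\epsilon\ll\theta$, the optimal number of tests in dimension $n$ is $\Theta(n\epsilon^{-2})$ without corners. With corners and complementarity tolerance $\epsilon^2$, it is $\tilde\Theta(n\theta^2\epsilon^{-4})$. The lower bounds hold for all randomized algorithms.

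## 1 Introduction

We study smooth optimization over a non-convex *ball-homeomorphic* (BH) set that is accessed through a membership oracle. This oracle reports whether a point is feasible. It gives no constraint values or derivatives.

When constraint values and Jacobians are available, the problem is well understood. Lin et al. (2022) obtained the rate $\tilde O(\epsilon^{-3})$. Boob et al. (2025) and Jiang et al. (2026) reach the order $\epsilon^{-2}$, which is optimal even without constraints (Carmon et al., 2020). These methods cannot run on feasibility tests alone.

Liu et al. (2026) work in the membership model. They train an invertible neural network (INN) to map the unit ball approximately onto the feasible set. Their method takes gradient steps in the learned coordinates and restores feasibility by radial bisection. Its guarantee has a floor of order $\sqrt{\epsilon_{\rm inn}}$, and they ask whether that dependence can be improved. Their theorem also needs a smooth exact homeomorphism, which excludes sets with corners, such as a box. Appendix A discusses further related work.

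**Table 1: Guarantees for optimization over non-convex sets.**

| Reference | Constraint access | Corners | KKT residual | Gradients | Membership queries |
|---|---|---|---|---|---|
| Jiang et al. (2026) | Values, Jacobian | Under LICQ | $\epsilon$ | $O(\epsilon^{-2})$ | – |
| Liu et al. (2026) | Membership | No | $\epsilon+O(\sqrt{\epsilon_{\rm inn}})$ | $O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| Theorem 2 | Membership | Yes | $\epsilon+O(\theta)$ | $O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| Theorems 1(i), 3(i) | Membership | No | $\epsilon$ | $O(\epsilon^{-2})$ | $\Theta(n\epsilon^{-2})$ |
| Theorems 1(ii), 3(ii) | Membership | Yes | $\epsilon$ | $O(\epsilon^{-2})$ | $\tilde\Theta(n\theta^2\epsilon^{-4})$ |

The matching bounds are for $\epsilon\ll\theta$ and high dimension. The last row concerns strong KKT points (Def. 2.1).

This leaves the following question: *can feasibility tests remove the learning error from the guarantee, and how many tests does that take?* Our contributions are as follows.

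▷ In Sec. 3, we propose **Hom-Probe**, which recovers the local shape of the boundary from membership queries.

▷ In Sec. 4.2, we prove that it reaches any accuracy $\epsilon$ with a fixed INN and $O(\epsilon^{-2})$ gradients. We also reduce the floor of Hom-PGD⁺ itself to $O(\epsilon_{\rm inn})$.

▷ In Sec. 4.3, we prove matching lower bounds on membership queries. They also show that the linear floor is optimal among methods with dimension-free query counts.

## 2 Problem Statement

For $n\ge2$, consider
$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathcal K=\{x\in\mathbb R^n:g_i(x)\le0,\ i\in[m]\},\tag{P}$$
with $\mathcal K$ compact. An algorithm may query $(f(x),\nabla f(x))$ or ask whether $x\in\mathcal K$.

The algorithm also knows a bi-Lipschitz diffeomorphism $\Phi$, the trained INN, with Lipschitz Jacobian and $\|J_\Phi^{-1}\|\le1/l_\Phi$. Put
$$H=f\circ\Phi,\qquad Q_i=g_i\circ\Phi,\qquad S=\Phi^{-1}(\mathcal K).$$
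We assume $0\in S\subseteq\mathcal B(0,R)$ with $R\ge1$. The functions $H$ and $Q_i$ are $G$-Lipschitz and $L$-smooth on $\mathcal B(0,3R)$. We call $(p,i)$ an *active pair* if $p\in S$ and $Q_i(p)=0$.

**Assumption 1** (Radial transversality). There is $\sigma>0$ with $\langle\nabla Q_i(p),p\rangle\ge\sigma$ for every active pair.

Thus rays from the origin must cross the boundary transversally, but $S$ need not be close to a ball. For example, convex constraints with a Slater point $x^\circ$ satisfy the assumption with $\Phi(z)=x^\circ+z$.

Define the scaled normals and the *tilt* by
$$N_i(p)=\frac{\nabla Q_i(p)}{\langle\nabla Q_i(p),p\rangle},\qquad \theta=\sup_{(p,i)\text{ active}}\Big\|N_i(p)-\frac p{\|p\|}\Big\|.$$
With $\kappa=G/\sigma$, we have $\kappa R\ge1$ and $\theta\le1+\kappa$. A perfect INN has $\theta=0$. We call $S$ *corner-free* if $N_i(p)$ is the same for all $i$ active at $p$.

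**Definition 2.1.** A point $x$ is *$\epsilon$-KKT* if some $\lambda\ge0$ satisfies
$$\Big\|\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)\Big\|\le\epsilon,\qquad\|[g(x)]_+\|\le\epsilon,\qquad\sum_i|\lambda_ig_i(x)|\le\epsilon.$$
It is *strong $\epsilon$-KKT* if, in addition, $x\in\mathcal K$ and the last sum is at most $\epsilon^2$.

The first notion is that of Liu et al. (2026).

**Notation.** Hidden constants depend only on $G,L,R,\sigma,l_\Phi$. The algorithms know these constants and an upper bound on the tilt, also written $\theta$. The symbol $\tilde O$ hides powers of logarithms of $n$, $1/\epsilon$ and the inverse failure probability.

## 3 Boundary-Probing Approach

### 3.1 A constraint function computable by bisection

Let $\gamma(z)=\inf\{t>0:z/t\in S\}$ be the gauge of $S$, and set
$$c(z)=\tfrac12(\gamma(z)^2-1).$$
Lemma B.1 shows that $S=\{c\le0\}$ and that $c$ is $\ell$-weakly convex with $\ell=O(1)$. If $S$ is corner-free, then $c$ is $\ell$-smooth.

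For $a>-\frac12$, the test $c(z)\le a$ is the single membership query $z/\sqrt{1+2a}\in S$. For other $a$ it needs no query.

The bisected projection of Hom-PGD⁺ is $\mathrm{BP}(z)=z/\max\{1,\gamma(z)\}$. It satisfies
$$\|z-\mathrm{BP}(z)\|\le R[\gamma(z)-1]_+\le R[c(z)]_+.\tag{1}$$
For $\|z\|=O(1)$, bisection with $O(\log(1/\zeta))$ queries computes $c(z)$ to accuracy $\zeta$. It likewise finds a feasible point within $\zeta$ of $\mathrm{BP}(z)$, which we denote by $\mathrm{BP}_\zeta(z)$.

### 3.2 Hom-Probe

Both variants use a tolerance $\delta$ and constants $\Lambda,\rho$ specified in Appendix C. At an iterate $z$, write
$$q(u)=\langle\nabla H(z),u-z\rangle+\tfrac\Lambda2\|u-z\|^2.$$

**Algorithm 1 (corner-free sets).** Start with $z=0$, $\hat N=0$ and $\tau=\delta/\sqrt n$. Repeat:

1. By bisection, find $\hat c\le0$ with $c(z)\le\hat c\le c(z)+\tau^2$.
2. For each $j\in[n]$, replace $\hat N_j$ by the least $a\in\tau\mathbb Z$ with $c(z+\tau\mathbf e_j)\le\hat c+\tau a$. Find it by walking along $\tau\mathbb Z$ from the old $\hat N_j$.
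3. Minimize $q(z+d)$ over the halfspace $\hat c+\langle\hat N,d\rangle\le0$. Let $\mu\ge0$ be the multiplier.
4. If $\|d\|>\delta$, set $z\leftarrow\mathrm{BP}_{\delta^2}(z+d)$. Otherwise stop. On stopping with $\mu>0$, replace $z$ by a feasible point within $\delta^2$ of $z/\gamma(z)$.

**Algorithm 2 (general sets).** Start with $z=0$. Repeat:

1. Find a $\delta^2$-minimizer $u$ of $F=q+\rho[c]_+$ on $\mathcal D=\mathcal B(z,2G/\Lambda)$, using Lemma C.3.
2. Set $z^+=\mathrm{BP}_\zeta(u)$, with $\zeta$ a small constant multiple of $\delta^2$.
3. If $q(z^+)\le-\delta^2$, set $z\leftarrow z^+$. Otherwise stop.

Both algorithms output $\Phi(z)$, and each iteration uses one gradient of $f$.

## 4 Performance Analysis

### 4.1 Landscape Analysis

We first relate the tilt to the learning error. Liu et al. (2026) assume a bi-Lipschitz $C^2$ diffeomorphism $\psi$, with Lipschitz Jacobian, that maps the unit ball $\mathcal B$ onto $\mathcal K$. Their Assumption 2 consists of
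$$\mathcal B(0,1-\epsilon_{\rm inn})\subseteq S\subseteq\mathcal B(0,1+\epsilon_{\rm inn}),\tag{2}$$
$$\|\psi-\Phi\|\le\epsilon_{\rm inn},\qquad\|J_\psi-J_\Phi\|\le\epsilon_{\rm inn}.\tag{3}$$
Their proof also takes $\nabla(g_i\circ\psi)(z)=2z$ at active points (their Eq. (13)). We need only the consequence that active gradients are bounded away from zero.

**Proposition 4.1.** *Suppose $\|\nabla g_i(x)\|\ge\nu>0$ whenever $x\in\mathcal K$ and $g_i(x)=0$. Let $\epsilon_{\rm inn}$ be below a sufficiently small constant.*

*(i) Condition (2) alone implies Assumption 1 and $\theta=O(\sqrt{\epsilon_{\rm inn}})$.*

*(ii) If (3) also holds, then $S$ is corner-free and $\theta=O(\epsilon_{\rm inn})$.*

*Here $\sigma$ and all constants depend only on $\nu$, $L$ and the regularity constants of $\Phi$ and $\psi$.*

The proof is in Appendix B. For larger $\epsilon_{\rm inn}$, the earlier theorem promises only a constant residual.

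### 4.2 Convergence Analysis

**Theorem 1** (Convergence of Hom-Probe). *Under Assumption 1, for every $\epsilon\in(0,\frac12]$, Hom-Probe finds a strong $\epsilon$-KKT point of* (P) *with $O(\epsilon^{-2})$ gradients of $f$.*

*(i) If $S$ is corner-free, Algorithm 1 does so deterministically with $O\big((n+\log\frac1\epsilon)\epsilon^{-2}\big)$ membership queries.*

*(ii) In general, Algorithm 2 does so with any prescribed probability $1-\omega$, with*
$$\tilde O\Big(\min\big\{n^2\epsilon^{-2},\ (1+n\theta^2)\epsilon^{-4}\big\}\Big)$$
*membership queries.*

No bound depends on $m$. By Proposition 4.1, part (i) removes the floor in the setting of Liu et al. Part (ii) removes it under (2) alone, with no exact homeomorphism and no Jacobian approximation.

The original method also admits a sharper analysis.

**Theorem 2** (Linear floor of Hom-PGD⁺). *Under Assumption 1, run $z\leftarrow\mathrm{BP}_\zeta(z-\alpha\nabla H(z))$ from a feasible point. Let $\alpha\in(0,1/L]$, and let $\zeta$ be at most a small constant times $\alpha\epsilon^2$. Then one of the first $O(\alpha^{-1}\epsilon^{-2})$ iterates is mapped by $\Phi$ to a strong $(\epsilon+O(\theta))$-KKT point.*

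The floor is therefore $O(\epsilon_{\rm inn})$ under (2) and (3). The earlier floor $O(\sqrt{\epsilon_{\rm inn}})$ already follows from (2). Both theorems are proved in Appendix C.

### 4.3 Query and Run-time Complexity

Each membership query costs one INN pass and one feasibility test. An iteration of Algorithm 1 thus costs, on average, about $n$ times as much as one of Hom-PGD⁺. The next theorem shows that these queries are necessary.

**Theorem 3** (Lower bounds). *There is an absolute constant $C$ with the following property. Let $n\ge C\epsilon^{-2}\log(nK)$, where $K\ge1$. Consider randomized algorithms that make at most $K$ first-order queries and succeed with probability at least $1/2$ on each instance. The instances have $\Phi=\mathrm{id}$ and satisfy the conditions of Sec. 2 with absolute constants $G,L,R,\sigma$.*

*(i) Let $C\epsilon\le\epsilon_{\rm inn}\le1$. Finding an $\epsilon$-KKT point takes $\Omega(n\epsilon^{-2})$ membership queries in the worst case. This holds for instances with $m=1$ that satisfy (2) and (3), with absolute regularity constants for $\psi$.*

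*(ii) Let $C\epsilon\le\theta\le1$. On instances of tilt at most $\theta$, finding a strong $\epsilon$-KKT point takes*
$$\Omega\Big(\frac{n\theta^2}{\epsilon^4\log(\theta/\epsilon)}\Big)$$
*membership queries in the worst case.*

The proof is in Appendix D. In this range $n\ge\log(1/\epsilon)$ and $n\theta^2\ge1$. Hence Theorem 1(i) is optimal up to a constant, and Theorem 1(ii) is optimal up to logarithms.

Now take $\epsilon=\epsilon_{\rm inn}/C$ in part (i) and let $n$ grow. No method whose query counts are independent of $n$ can guarantee residual $\epsilon_{\rm inn}/C$. Together with Theorem 2, this answers the question of Liu et al.: the optimal dimension-free floor is $\Theta(\epsilon_{\rm inn})$.

## 5 Conclusion and Limitations

Once a learned map is radially transversal, its error no longer limits the attainable accuracy. The error determines the accuracy at which membership queries must begin to scale with dimension.

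Several **limitations** remain. (i) The lower bounds need high dimension, and the complexity for $n\ll\epsilon^{-2}$ is open. (ii) The bound with corners uses many constraints and complementarity tolerance $\epsilon^2$. For tolerance $\epsilon$ we prove only $\Omega(n\epsilon^{-2})$. (iii) We assume exact oracles, do not analyze INN training, and report no experiments.

## References

- S. Bobkov, G. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*, 2014.
- D. Boob, Q. Deng, G. Lan. Level constrained first order methods for function constrained optimization. *Math. Program.*, 2025.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- D. Davis, D. Drusvyatskiy, Z. Shi. Stochastic optimization over proximally smooth sets. arXiv:2002.06309, 2020.
- X. Jiang, C. He, J. Li, M. Hong, S. Zhang. LUR framework: Solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates. arXiv:2612.12556, 2026.
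- P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.
- Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.
- J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
- Q. Lin, R. Ma, Y. Xu. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. *Comput. Optim. Appl.*, 2022.
- C. Liu, E. Liang, M. Chen. Fast projection-free approach (without optimization oracle) for optimization over compact convex set. *NeurIPS*, 2025.
- C. Liu, E. Liang, M. Chen. Hom-PGD+: Fast reparameterized optimization over non-convex ball-homeomorphic set. *ICML*, 2026.
- Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. *COLT*, 2022.
- K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv, 2019.
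- K. Scheinberg, Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.
- S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.
- O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.
- S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
- Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## A Related Work

**Geometry from binary queries.** For convex sets, Lee et al. (2018), Mhammedi (2022) and Liu et al. (2025) compute gauges or normals by bisection. Scheinberg & Xiong (2026) estimate normals from comparisons. Davis et al. (2020) analyze local models followed by retractions on proximally smooth sets. Our algorithms combine these ideas. The warm start in Algorithm 1 is analogous to compressing gradient differences (Mishchenko et al., 2019).

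**Convex lower bounds.** Kerger (2026), Zhang et al. (2026) and Vempala (2026) prove near-quadratic bounds for value or membership queries. Like Kerger, we use maxima of affine functions whose unknown rows range over a product set.

**Non-convex lower bounds.** Our randomly rotated chain follows the approach of Carmon et al. (2020). Xia & Yuan (2026) couple a chain to a separate block holding one hidden direction per stage, and we use the same architecture. They prove an $\Omega(n\epsilon^{-2})$ bound for unconstrained exact-value queries. Theorem 3(i) is a constrained counterpart in which objective gradients are available and the constraint is known up to $C^1$ error $O(\epsilon)$.

Li & Pan (2026) prove an $\Omega(\epsilon^{-4})$ first-order bound for weakly convex functions. To our knowledge, the noiseless product $n\theta^2\epsilon^{-4}$ in Theorem 3(ii) is new.

## B Landscape Analysis

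**Lemma B.1.** *Under Assumption 1:*

*(a) $S=\{\gamma\le1\}$, and $p\in S$ has an active constraint if and only if $\gamma(p)=1$.*

*(b) $\gamma$ is $\kappa$-Lipschitz, and $\gamma-\|\cdot\|$ is $\theta$-Lipschitz.*

*(c) $c+\frac\ell2\|\cdot\|^2$ is convex for some $\ell=O(1)$. If $S$ is corner-free, then $c$ is $\ell$-smooth and $\nabla c(p)=N_i(p)$ at active pairs.*

*Proof.* (a) By Assumption 1, no constraint is active at $0$. If one is active at $p\in S$, then for small $t>0$ the point $(1+t)p$ is infeasible and $(1-t)p$ is strictly feasible. A ray therefore leaves $S$ at its first active point. It cannot return, because the first return point would be active and immediately preceded by infeasible points.

(b) Fix $z\ne0$ and $p=z/\gamma(z)$. For each $i$ active at $p$, the implicit function theorem gives a $C^1$ function $\gamma_i$ near $z$ with
$$\gamma_i(z)=\gamma(z),\qquad Q_i(u/\gamma_i(u))=0,\qquad\nabla\gamma_i(u)=N_i(u/\gamma_i(u)).$$
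Here $N_i$ is extended by its defining formula.

Locally, $Q_i(u/t)$ decreases in $t$, and the inactive constraints stay negative. So $u/\max_i\gamma_i(u)$ is feasible and has an active constraint. By (a), $\gamma=\max_i\gamma_i$ near $z$.

The derivative of $\gamma$ at $z$ in direction $d$ is therefore $\max_i\langle N_i(p),d\rangle$. This is at most $\kappa\|d\|$ in absolute value, and it is within $\theta\|d\|$ of $\langle z/\|z\|,d\rangle$. Integrate along segments that avoid $0$, and extend by continuity.

(c) Near $p$, the denominator of $N_i$ is at least $\sigma/2$. So $N_i$ is bounded and Lipschitz there, with constants $O(1)$. When $\gamma(z)=1$, it follows that
$$\nabla(\gamma_i^2/2)(u)=\gamma_i(u)N_i(u/\gamma_i(u))$$
is $\ell$-Lipschitz near $z$, with $\ell=O(1)$. By homogeneity, the same $\ell$ works near every $z\ne0$.

Thus $c+\frac\ell2\|\cdot\|^2$ is locally a maximum of convex functions away from $0$. It is convex on each line missing $0$, and hence everywhere by continuity.

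If $S$ is corner-free, the directional derivatives are linear, and $\nabla c(0)=0$. A differentiable weakly convex function is $C^1$. Away from $0$, $\nabla c$ is locally a continuous selection of finitely many $\ell$-Lipschitz maps. Such a selection is $\ell$-Lipschitz on convex sets (Scholtes, 2012, Sec. 4.1). The global bound follows along segments as before. ∎

*Proof of Proposition 4.1.* (i) Take an active pair $(p,i)$. Let $v$ be the unit vector along $\nabla Q_i(p)$, and put $r=l_\Phi\nu/L$.

Since $\|\nabla Q_i(p)\|\ge l_\Phi\nu$, smoothness gives $\langle v,u-p\rangle\le\|u-p\|^2/(2r)$ for all $u\in S$. So the open ball of radius $r$ about $p+rv$ misses $S$. By (2),
$$|\|p\|-1|\le\epsilon_{\rm inn},\qquad\|p+rv\|\ge r+1-\epsilon_{\rm inn}.$$
Consequently,
$$r\|p\|\,\Big\|v-\frac p{\|p\|}\Big\|^2=(\|p\|+r)^2-\|p+rv\|^2\le4(1+r)\epsilon_{\rm inn}.$$
This gives Assumption 1 with $\sigma=l_\Phi\nu/2$. It also gives $N_i(p)=v/\langle v,p\rangle=p/\|p\|+O(\sqrt{\epsilon_{\rm inn}})$.

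(ii) Let $x=\Phi(p)$ and $p'=\psi^{-1}(x)$. The point $p'$ maximizes $g_i\circ\psi$ on $\mathcal B$, and the gradient there is nonzero. Hence $\|p'\|=1$ and
$$J_\psi(p')^\top\nabla g_i(x)=ap',\qquad a>0,\qquad\|\nabla g_i(x)\|=O(a).$$
All active gradients are thus positive multiples of one vector, so $S$ is corner-free.

By (3), $l_\Phi\|p-p'\|\le\|\psi(p')-\Phi(p')\|\le\epsilon_{\rm inn}$. Therefore $\|J_\Phi(p)-J_\psi(p')\|=O(\epsilon_{\rm inn})$, and $\nabla Q_i(p)=a(p'+O(\epsilon_{\rm inn}))$. Both $N_i(p)$ and $p/\|p\|$ then equal $p'+O(\epsilon_{\rm inn})$. ∎

## C Convergence Analysis

Passing from $z$ to $\Phi(z)$ preserves constraint values and multiplies the Lagrangian gradient by $J_\Phi^{-\top}$. For Theorem 1 it therefore suffices to find $z\in S$ and $\lambda\ge0$ with
$$\Big\|\nabla H(z)+\sum_i\lambda_i\nabla Q_i(z)\Big\|=O(\delta),\qquad\sum_i|\lambda_iQ_i(z)|=O(\delta^2).\tag{4}$$
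Throughout, $\delta$ is a sufficiently small constant multiple of $\epsilon$.

### C.1 Proof of Theorem 1

**Lemma C.1.** *Let $S$ be corner-free, $C_1=1+R(1+2\ell)$ and $\Lambda=1+L+GC_1$. Algorithm 1 attains (4) in $O(\delta^{-2})$ iterations, with $O((n+\log\frac1\delta)\delta^{-2})$ membership queries.*

*Proof.* **Descent.** Steps 1 and 2 and the smoothness of $c$ give $|\hat N_j-\partial_jc(z)|\le(1+\ell)\tau$. Hence
$$\|\hat N-\nabla c(z)\|\le(1+\ell)\delta.\tag{5}$$
Since $d=0$ is feasible in step 3, optimality gives $\langle\nabla H(z),d\rangle\le-\Lambda\|d\|^2$. In particular, $\|d\|\le1$.

If $\|d\|>\delta$, then
$$c(z+d)\le\hat c+\langle\hat N,d\rangle+(1+\ell)\delta\|d\|+\tfrac\ell2\|d\|^2\le(1+2\ell)\|d\|^2.$$
By (1), the next iterate $z^+$ is within $C_1\|d\|^2$ of $z+d$. Thus
$$H(z^+)\le H(z)-(\Lambda-L/2-GC_1)\|d\|^2\le H(z)-\|d\|^2.$$
As $H$ varies by at most $2GR$ on $S$, the accepted steps satisfy $\sum\|d\|^2\le2GR$. So there are $O(\delta^{-2})$ iterations, and $\sum\|z^+-z\|=O(1/\delta)$.

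**Queries.** If step 2 changes $\hat N$ to $\hat N^+$, its number of queries is at most
$$2n+\|\hat N^+-\hat N\|_1/\tau\le2n+n\|\hat N^+-\hat N\|/\delta.$$
By (5), this is $O(n+n\|z^+-z\|/\delta)$. The first execution costs $O(n)$ because $\nabla c(0)=0$. These costs sum to $O(n\delta^{-2})$. Bisection adds $O(\log(n/\delta))$ queries per iteration.

**Termination.** We have $\nabla H(z)+\Lambda d+\mu\hat N=0$ and $\|d\|\le\delta$. If $\mu=0$, take $\lambda=0$.

Otherwise $\hat c=-\langle\hat N,d\rangle=O(\delta)$. Then $p=z/\gamma(z)$ is well defined and within $O(\delta)$ of $z$. For $i$ active at $p$, (5) gives $\hat N=N_i(p)+O(\delta)$. Since $\langle N_i(p),p\rangle=1$, we have $\|N_i(p)\|\ge1/R$, and hence $\mu=O(1)$.

The single multiplier $\lambda_i=\mu/\langle\nabla Q_i(p),p\rangle$ now gives (4) at every feasible point within $\delta^2$ of $p$. ∎

For Algorithm 2, set $\rho=6G\kappa R^2$ and $\Lambda=2\rho\ell+L+2G$. Then $F=\max\{q,q+\rho c\}$ is $\Lambda/2$-strongly convex. Let $p$ be its global minimizer. Outside $\mathcal D$ we have $F\ge q>0=F(z)$, so $p\in\mathcal D$.

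**Lemma C.2.** *Algorithm 2 stops within $O(\delta^{-2})$ iterations. If step 1 always succeeds, its final $z$ satisfies (4).*

*Proof.* Each accepted step has $H(z^+)\le H(z)+q(z^+)\le H(z)-\delta^2$. This bounds the number of iterations.

For $u\in\mathcal D$, (1) and Lemma B.1(b) give $\|u-\mathrm{BP}(u)\|\le\kappa R\|u-z\|$. On the segment from $u$ to $\mathrm{BP}(u)$, it follows that
$$\|\nabla q\|\le G+2G(1+\kappa R)\le5G\kappa R.$$
Using (1) again,
$$q(\mathrm{BP}(u))\le q(u)+5G\kappa R^2[c(u)]_+\le F(u).$$
The last inequality is strict when $u\notin S$. So $p\in S$, and $p$ minimizes $q$ on $S$. The same inequality gives $q(z^+)\le q(p)+2\delta^2$.

At termination we therefore have $q(p)\ge-3\delta^2$. Strong convexity and $F(z)=0$ yield $\|z-p\|=O(\delta)$.

Assumption 1 gives the Mangasarian–Fromovitz condition at $p$, with direction $-p$. So there is $\lambda\ge0$, supported on the constraints active at $p$, with
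$$\nabla q(p)+\sum_i\lambda_i\nabla Q_i(p)=0.$$
Taking the inner product with $p$ gives $\sum_i\lambda_i\le3GR/\sigma$. The first part of (4) follows by smoothness. For the second part, smoothness and the convexity of $q$ give
$$0\ge\sum_i\lambda_iQ_i(z)\ge-\langle\nabla q(p),z-p\rangle-O(\delta^2)\ge q(p)-q(z)-O(\delta^2)\ge-O(\delta^2).\qquad∎$$

**Lemma C.3.** *Step 1 of Algorithm 2 can be performed, with any prescribed failure probability, using $\tilde O(\min\{n^2,(1+n\theta^2)\delta^{-2}\})$ membership queries.*

*Proof.* It suffices to reach gap $\delta^2/2$ with constant probability. We can then repeat logarithmically many times and compare the values of $F$ to accuracy $\delta^2/4$.

**First bound.** Lee et al. (2018) minimize a convex function on a ball to within $\eta$ times its oscillation, with constant probability. They use $n^2\log^{O(1)}(n/\eta)$ evaluations of relative accuracy $(\eta/n)^{O(1)}$. Here $F$ has oscillation $O(1)$ on $\mathcal D$, and each evaluation is one bisection.

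**Second bound.** Write $c=\frac12(\|\cdot\|^2-1)+b$, where
$$b=\tfrac12(\gamma-\|\cdot\|)(\gamma+\|\cdot\|).$$
By Lemma B.1(b), $b$ is $O(\theta)$-Lipschitz on $\mathcal B(0,3R)$. Let $b_r$ be its average over balls of radius $r\le1$.

For $v$ uniform on the unit sphere, the vector
$$\hat b=\frac n{2r}\big(b(u+rv)-b(u-rv)\big)v$$
has mean $\nabla b_r(u)$ and second moment $O(n\theta^2)$ (Shamir, 2017). Evaluating $b$ to accuracy $r^2/n$ changes this vector by at most $r$.

At $u\in\mathcal D$, query $I=\mathbf 1[u\notin S]$ and put $\xi=\nabla q(u)+\rho I(u+\hat b)$. Then $\mathbb E\|\xi\|^2\le V$ with $V=O(1+n\theta^2)$.

With $I$ fixed, the function $q+\rho I\big(\frac12(\|\cdot\|^2-1)+b_r\big)$ is $\Lambda/2$-strongly convex, because averaging preserves the weak convexity of $c$. It is at most $F+O(r)$ on $\mathcal D$, and at least $F(u)-O(r)$ at $u$. Hence
$$\langle\mathbb E\xi,u-p\rangle\ge F(u)-F(p)+\tfrac\Lambda4\|u-p\|^2-O(r).$$

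Run $u_{t+1}=\Pi_{\mathcal D}(u_t-\frac2{\Lambda t}\xi_t)$ from $u_1=z$, and write $a_t=\mathbb E\|u_t-p\|^2$. Non-expansiveness of the projection gives
$$\mathbb EF(u_t)-F(p)\le\tfrac\Lambda4\big((t-1)a_t-ta_{t+1}\big)+\frac V{\Lambda t}+O(r).$$
By telescoping, the average of $J$ iterates has expected gap $O(V\log(2J)/J+r)$. Take $r$ to be a small multiple of $\delta^2$ and $J=\tilde O(V/\delta^2)$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* Part (i) is Lemma C.1. Part (ii) follows from Lemmas C.2 and C.3, with a union bound over the iterations. ∎

### C.2 Proof of Theorem 2

At an iterate $z$, put $y=z-\alpha\nabla H(z)$, $p=\mathrm{BP}(y)$ and $d=p-z$. Let $\mu=[\gamma(y)-1]_+/\alpha$. By Lemma B.1(b), $\mu\le\kappa G$. Since $y=(1+\alpha\mu)p$,
$$\nabla H(z)=-d/\alpha-\mu p.\tag{6}$$

If $\mu>0$, then $\gamma(p)=1\ge\gamma(z)$. Lemma B.1(b) then gives $\|z\|-\|p\|\le\theta\|d\|$, and so
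$$-\langle p,d\rangle\le\|p\|(\|z\|-\|p\|)\le R\theta\|d\|.$$
With $C_2=\kappa GR$, smoothness therefore gives, for any $\mu\ge0$,
$$H(p)\le H(z)-\frac{\|d\|^2}{2\alpha}+C_2\theta\|d\|.$$

Take $\zeta\le\alpha\delta^2/(8G)$. Whenever $\|d\|/\alpha>\delta+4C_2\theta$, the next iterate lowers $H$ by at least $\alpha\delta^2/8$. Within $O(\alpha^{-1}\delta^{-2})$ steps we therefore have $\|d\|/\alpha\le\delta+4C_2\theta$. At that step, (6) gives
$$\|\nabla H(p)+\mu p\|\le2\|d\|/\alpha=O(\delta+\theta).$$

If $\mu>0$, replace $\mu p$ by $\mu\|p\|N_i(p)$ for an active $i$. This changes the vector by at most $C_2\theta$, and it corresponds to a multiplier $\lambda_i=O(1)$. Moving from $p$ to the actual iterate adds $O(\zeta)$ to the residual and to the complementarity sum. ∎

## D Lower Bounds

Notation in this appendix is local, and all constants are absolute. The instance has $T\asymp\epsilon^{-2}$ stages. To pass stage $j$, an algorithm must locate a vector $u_j$ that is visible only through membership queries.

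### D.1 Hard Instances

Fix smooth functions $\beta,\phi,\Theta$ on $\mathbb R$, with bounded second derivatives, as follows.

- $\beta$ is nonincreasing, equals $1$ on $(-\infty,\frac14]$ and equals $0$ on $[1,\infty)$.
- $\phi$ is bounded, $0\le\phi'\le1$, and $\phi(r)=r$ on $[-2,2]$.
- $\Theta$ is nondecreasing and vanishes on $[-1,1]$. Its derivative is $|r|$ for $r\le-2$, is $1$ on $[2,3]$, is $0$ on $[4,\infty)$, and is at most $1$ on $[0,4]$.

Let $D=\lfloor(n-1)/2\rfloor$. Write $x=(t,sw,sy)$, with $t\in\mathbb R$, $w\in\mathbb R^{n-1-D}$, $y\in\mathbb R^D$ and a scale $s>0$.

Draw a uniformly random orthonormal family $v_1,\dots,v_T$, and put $w_j=\langle v_j,w\rangle$. Independently, draw independent vectors $a_{ji}\sim\mathcal N(0,\frac kDI_D)$ for $j\in[T]$ and $i\in[k]$. Put $u_j=\frac1k\sum_ia_{ji}$. Define
$$\chi_j(w)=\beta\Big(8[w_j-2]_+^3+8\sum_{l<j}[3-w_l]_+^3\Big),\qquad\Gamma=\sum_j\chi_j(w)\,\phi(w_j)\,\beta(64\|y-u_j\|^2).$$

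If $\chi_j>0$, then $w_j<\frac52<w_l$ for all $l<j$. So at most one $\chi_j$ is nonzero at any point. Where $\chi_j>0$, the cubes sum to at most $\frac18$, so its gradient and Hessian are $O(1)$, independently of $T$. The same then holds for $\Gamma$.

We use two families of functions $h_\iota(w,y)$.

- **Case (i).** Take $k=1$ and the single function $h=-\sum_j\chi_j(w)\phi(\langle u_j,y\rangle)$.
- **Case (ii).** Take $h_0=\eta\sqrt{1+\|y\|^2}$ and all $h_{ji}=3\chi_j(w)-\langle a_{ji},y\rangle$.

Let $A\ge1$ be an absolute bound on $\|\nabla\Gamma\|+\|\nabla_wh_\iota\|$. It does not depend on $\eta$. Set
$$\eta=\frac1{2000A},\qquad M=2A+3,\qquad s=\frac{4\epsilon}\eta,\qquad T=\Big\lfloor\frac{\eta^2}{600Ms^2}\Big\rfloor.$$
We require $\vartheta:=s\sqrt k$ to be below a sufficiently small absolute constant. The instance is
$$f(x)=\beta(\|x\|^2/16)\Big(t-\frac{s^2}2\|w\|^2-s^2M\sum_j\Theta(w_j)\Big),$$
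$$g_\iota(x)=\tfrac12(\|x\|^2-1)+P_\iota(x),\qquad P_\iota=s^2(h_\iota-\eta\Gamma).$$

Let $\mathcal E$ be the event that, for all $i$, $j$ and $l\ne j$,
$$\|a_{ji}\|\le2\sqrt k,\quad\|u_j\|^2\le\tfrac32,\quad|\langle a_{ji}-u_j,u_j\rangle|\le\eta,\quad|\langle a_{li},u_j\rangle|\le1.$$
Both $a_{ji}-u_j$ and $a_{li}$ are Gaussian and independent of $u_j$, with covariance at most $\frac kDI$. Gaussian tail bounds give $\Pr(\mathcal E^c)\le O(kT^2)e^{-\Omega(D/k)}$.

**Lemma D.1.** *On $\mathcal E$, the instance satisfies the conditions of Sec. 2 with $\Phi=\mathrm{id}$, $R=2$, $\sigma=\frac12$, $G,L=O(1)$ and tilt $O(\vartheta)$. In case (i), it satisfies (2) and (3) with error $O(s)$.*

*Proof.* Since $\Theta(0)=\Theta'(0)=0$ and $\Theta''$ is bounded, $f$ has gradient and Hessian $O(1)$. In the variable $x$,
$$|P_\iota|=O(\vartheta)(1+\|x\|),\qquad\|\nabla P_\iota\|=O(\vartheta),\qquad\|\nabla^2P_\iota\|=O(1).\tag{7}$$
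So $0\in\mathcal K\subseteq\mathcal B(0,2)$. Active points have $\|p\|=1+O(\vartheta)$ and $\nabla g_\iota(p)=p+O(\vartheta)$. This proves the first claim.

In case (i), $|P|=O(s^2)$, which gives (2). Define
$$\Xi(x)=x+\beta(\|x\|^2/16)\big((1-2P(x))^{-1/2}-1\big)x.$$
The map $\Xi-\mathrm{id}$ has size $O(s^2)$, Jacobian $O(s)$ and second derivative $O(1)$. So $\Xi$ is a $C^2$ diffeomorphism of $\mathbb R^n$. Moreover, $\|\Xi(x)\|\le1$ exactly when $g(x)\le0$. Take $\psi=\Xi^{-1}$. ∎

### D.2 Location of KKT Points

**Lemma D.2.** *On $\mathcal E$, every $\epsilon$-KKT point in case (i), and every strong $\epsilon$-KKT point in case (ii), has $\|x\|<2$ and $w_j>3$ for all $j$.*

*Proof.* Approximate feasibility and (7) give $\|x\|\le1+O(\vartheta)<2$. So the cutoff in $f$ equals $1$ near $x$.

Let $\lambda=\sum_\iota\lambda_\iota$. The $t$-component of stationarity is $|1+\lambda t|\le\epsilon$, so $\lambda\ge1-O(\vartheta)$. Put $\pi_\iota=\lambda_\iota/\lambda$ and $\xi=\sum_\iota\pi_\iota\nabla_{(w,y)}(h_\iota-\eta\Gamma)$. The other components of stationarity are
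$$\Big\|(\lambda-1)w-M\sum_j\Theta'(w_j)v_j+\lambda\xi_w\Big\|\le\frac\eta4,\tag{8}$$
$$\lambda\|y+\xi_y\|\le\frac\eta4.\tag{9}$$

**Step 1: $|\lambda-1|\le\eta/8$.** Only the upper bound remains. Complementarity and (7) give $\|x\|^2\ge1-O(\vartheta)$, and (9) gives $s\|y\|=O(\vartheta)$.

Suppose $\lambda>1+\eta/8$. Then $|t|\le(1+\epsilon)/(1+\eta/8)$, so $s^2\|w\|^2\ge\eta/8$ for small $\vartheta$.

Take the inner product of the vector in (8) with $s^2w/\lambda$. Using $r\Theta'(r)\le4$, $\|\xi_w\|\le A$ and $s\|w\|\le2$, we get
$$\frac{\eta^2}{72}\le\frac{\lambda-1}\lambda s^2\|w\|^2\le4MTs^2+4As\le\frac{\eta^2}{150}+4As.$$
This is false for small $s$.

**Step 2: the functions $\chi_l$ are locally constant.** The $v_j$-component of (8) gives
$$M\Theta'(w_j)\le|w_j|/8+2A+1.$$
This excludes both $w_j\le-2$ and $w_j\in[2,3]$.

Suppose the lemma fails, and let $j$ be the first index with $|w_j|<2$. Near $w$, we then have $\chi_j=1$ and $\chi_l=0$ for $l\ne j$.

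**Step 3: $\|y-u_j\|<1/16$.** Let $b=\sum_\iota\pi_\iota\nabla_yh_\iota$. By (9),
$$\|y+b\|\le2A\eta=10^{-3}.$$

In case (i), $b=-\phi'(\langle u_j,y\rangle)u_j$. This forces $|\langle u_j,y\rangle|<2$. Hence $b=-u_j$, and the claim follows.

In case (ii), each $h_\iota(w,\cdot)$ is convex. Let $\bar h$ be their maximum. Feasibility gives $-g_\iota(x)\ge s^2(\bar h(y)-h_\iota(w,y))$. The complementarity bound $\epsilon^2$ then implies
$$\sum_\iota\pi_\iota\big(\bar h(y)-h_\iota(w,y)\big)\le\frac{\epsilon^2}{\lambda s^2}\le\eta.$$
By convexity, $\bar h(u_j)\ge\bar h(y)-\eta+\langle b,u_j-y\rangle$.

Averaging the $h_{ji}$ over $i$ gives $\bar h(y)\ge3-\langle u_j,y\rangle$. On $\mathcal E$, we also have $\bar h(u_j)\le3-\|u_j\|^2+\eta$. Together these give $\langle u_j+b,u_j-y\rangle\le2\eta$, and so
$$\|u_j-y\|^2\le10^{-3}+10^{-3}\|u_j-y\|.$$
The claim follows.

**Step 4: contradiction.** By Steps 2 and 3, the derivative of $\Gamma$ along $v_j$ is $1$, and that of each $h_\iota$ is $0$. The $v_j$-component of the vector in (8) is therefore
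$$(\lambda-1)w_j-M\Theta'(w_j)-\lambda\eta\le\frac\eta4-\frac{7\eta}8<-\frac\eta4.$$
This contradicts (8). ∎

### D.3 The Cost of One Stage

We use the following inequality of Bobkov & Chistyakov (2014). Let $X_1,\dots,X_k$ be independent in $\mathbb R^D$, and let $\mathsf m(X)$ denote the essential supremum of the density of $X$. Then
$$\mathsf m\Big(\sum_iX_i\Big)^{-2/D}\ge\frac1e\sum_i\mathsf m(X_i)^{-2/D}.\tag{10}$$

**Lemma D.3.** *Let $a_1,\dots,a_k$ be independent $\mathcal N(0,\frac kDI_D)$ vectors with average $u$. In each round, a deterministic procedure chooses measurable sets $U_1,\dots,U_k$. It learns the least $i$ with $a_i\in U_i$, or that there is none. After at most*
$$J=\Big\lfloor\frac{Dk}{2\log(k+1)}\Big\rfloor$$
*rounds, it outputs $y$. Then $\Pr(\|y-u\|\le\frac18)\le e^{-D/2}$.*

*Proof.* There are at most $(k+1)^J$ transcripts. Each transcript fixes $y$ and corresponds to a product set. Write its probability as $p=\prod_ip_i$.

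Given the transcript, the $a_i$ are independent, with densities at most $(2\pi k/D)^{-D/2}/p_i$. By (10) and the AM–GM inequality, the conditional density of $ku$ is at most
$$\Big(\frac{eD}{2\pi k^2}\Big)^{D/2}p^{-1/k}.$$
A ball of radius $k/8$ has volume at most $(2\pi e/D)^{D/2}(k/8)^D$. So the conditional success probability is at most $(e/8)^Dp^{-1/k}\le e^{-D}p^{-1/k}$.

Summing over transcripts and applying Hölder's inequality gives
$$\Pr(\|y-u\|\le\tfrac18)\le e^{-D}\sum p^{1-1/k}\le e^{-D}(k+1)^{J/k}\le e^{-D/2}.\qquad∎$$

### D.4 Proof of Theorem 3

In case (ii), take $k=\lfloor c_0\theta^2/s^2\rfloor$ with a small absolute constant $c_0$. For large $C$, both cases have $k,T\ge1$ and sufficiently small $\vartheta$. Lemma D.1 then gives the required tilt or learning error. Note that $k,T=O(\epsilon^{-2})$.

Fix the random seed of an algorithm that makes at most $K$ first-order queries and fewer than $TJ$ membership queries. Append its output as one more membership query.

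On $\mathcal E$, points outside $\mathcal B(0,4)$ have known oracle answers and are not approximate KKT points. We may therefore assume that all queries lie in this ball, so $\|w\|\le4/s$.

**A simulated oracle.** The simulation starts in stage $1$. In stage $j$, it answers from a truncated instance, obtained by two changes:

- replace $w_l$ by $0$ for $l\ge j$ in $\Theta$, in the functions $\chi$, and in $\phi(w_l)$, leaving $\|w\|$ unchanged;
- in case (ii), delete the constraints $(l,i)$ with $l>j$.

In the truncated instance, $\chi_l=0$ for $l>j$, and the $j$-th term of $\Gamma$ vanishes. So it depends only on $(v_l)_{l<j}$ and $(a_{li})_{l\le j}$. Moreover, each $a_{ji}$ enters exactly one constraint and does not enter the objective.

A membership query presented in stage $j$ is a *hit* if $\|y-u_j\|\le\frac18$. On a hit, the simulation moves to stage $j+1$ and presents the same query there before answering. A hit in stage $T$ ends the simulation.

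**Every stage is long.** Condition on all $v_l$ and on $(a_{li})_{l<j}$. This fixes the history before stage $j$, and the vectors $a_{ji}$ keep their Gaussian law.

Consider continuing stage $j$ indefinitely, ignoring hits. Each membership answer is determined by the least $i$ whose constraint involving $a_{ji}$ is violated, or by the absence of such an $i$. Lemma D.3 therefore applies to each of the first $J$ membership queries of the stage.

Except with probability $TJe^{-D/2}$, every stage thus answers $J$ membership queries before any hit. There are at most $TJ$ membership queries in total, so no hit occurs in stage $T$.

**Later stages stay hidden.** Fix a query number and a stage $j$. Whether that query is presented in stage $j$, and its value if so, are determined by $(v_l)_{l<j}$ and $(a_{li})_{l\le j}$.

Given these vectors, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $D/2$. Each $a_{li}$ with $l>j$ is still Gaussian. Standard concentration bounds give
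$$\Pr(|w_l|>1)\le2e^{-Ds^2/64}\quad(l\ge j),$$
$$\Pr\big(|\langle a_{li},y\rangle|>\eta\|y\|\big)\le2e^{-\eta^2D/(2k)}\quad(l>j).$$
There are at most $(K+TJ)T^2(k+1)=(nK)^{O(1)}$ such events. Each has probability at most $2e^{-\Omega(n\epsilon^2)}$.

For large $C$, the following therefore hold together with probability at least $0.99$: none of these events occurs, $\mathcal E$ holds, and stage $T$ has no hit.

**The simulation is faithful.** On this joint event, consider a query answered in stage $j$. Since $|w_l|\le1$ for $l\ge j$, truncation changes neither $f$, nor $\nabla f$, nor any $\chi_l$.

For a membership query, the $j$-th term of the true $\Gamma$ is zero, because the query is not a hit. The deleted constraints are redundant there, because
$$h_{li}=-\langle a_{li},y\rangle\le\eta\|y\|\le h_0.$$
By induction, the true and simulated runs coincide. The output then has $|w_T|\le1$, so it fails by Lemma D.2.

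Average over the seed and condition on $\mathcal E$. The success probability is at most $0.01/0.99<1/2$ on some admissible instance. Hence at least
$$TJ=\Omega\Big(\frac{nk}{\epsilon^2\log(k+1)}\Big)$$
membership queries are necessary. Taking $k=1$ gives part (i), and taking $k\asymp\theta^2/\epsilon^2$ gives part (ii). ∎
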